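# GLOBAL MINIMIZATION BY MEAN FIELD NEURAL NETS UNDER A HOLOMORPHIC BOUNDARY CONDITION: A PROOF WITHOUT DEGREE THEORY

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. The Minimization Problem and the Boundary Hypothesis
3. Equilibrium Properties
4. Continuous and Discrete Implementations
5. Conclusions - Hints for Further Work

Appendix

References

## 1. INTRODUCTION

Locating the dead radiators of an $N$-element antenna array from measured data means minimizing a misfit function $f$ over $\{0,1\}^N$. Mean field neural nets replace this search by descent of a smooth energy $\Lambda_\beta$ on the unit cube, where $\beta$ is a gain parameter [1–3].

The main theorem of Castaldi, Pierro and Pinto [1, Theorem II, with Lemmas X and XI] gives a condition under which the replacement succeeds. Suppose that, for every gain, the fixed point map of the net is holomorphic in one bounded complex neighborhood of the cube and has no fixed point on its boundary. Then $\Lambda_\beta$ has only one stationary point, and as $\beta\to\infty$ this point yields the global minimum of $f$.

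The difficult part is uniqueness. In [1] it comes from the Leray-Schauder index, its homotopy invariance, and the theorem of Cronin and Schwartz [4, 5] that the index of a holomorphic map bounds the number of its fixed points. Degree theory is also the tool in related work on zeros of holomorphic maps [6–9]. Mawhin [8], for example, argues from Cauchy's theorem and the argument principle in one variable, but uses the Brouwer degree in several. Such proofs are short only after the degree has been constructed and degenerate zeros have been shown to count positively. We know of no earlier proof of the theorem of [1] that avoids this machinery.

In this paper the theorem is proved, under the same hypothesis, from the second derivative test and the implicit function theorem. The argument rests on one inequality,
$$|z-a|\le K\,|\Phi(z)|,$$
for a holomorphic map $\Phi$ whose only zero $a$ is nondegenerate. The constant $K$ depends only on the size of the domain and on the boundary minimum of $|\Phi|$. Having a single nondegenerate zero is stable under perturbation, and the inequality is stable under limits. Uniqueness therefore spreads from $\beta=0$, where it is obvious, to every gain. Degenerate zeros never have to be examined.

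The ingredients are classical. The inequality is a smooth special case of the comparison principle of pluripotential theory, applied to the maximal plurisubharmonic function $\log|\Phi|$ [10, 11]; we prove it directly. The open and closed argument is the usual continuity method, and the energy estimates follow [1–3]. Our contribution is to combine them so that the degree is no longer needed.

Section 2 states the hypothesis. Section 3 contains the whole proof of the main theorem. Section 4 deduces that, under the hypothesis, the continuous net converges from every initial condition, as does the asynchronous net with step at most one and bounded gaps between updates. Conclusions are drawn in Section 5. Appendix A gives examples on the scope of the statements.

## 2. THE MINIMIZATION PROBLEM AND THE BOUNDARY HYPOTHESIS

Let $f:\{0,1\}^N\to\mathbb R$ be arbitrary, with minimum value $f_*$. This includes the field and intensity misfits of [1]. The multilinear polynomial that agrees with $f$ at the vertices is
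$$H(s)=\sum_{x\in\{0,1\}^N}p_s(x)f(x),\qquad p_s(x)=\prod_{i:\,x_i=1}s_i\prod_{i:\,x_i=0}(1-s_i).\tag{1}$$
For $s\in[0,1]^N$ the weights $p_s(x)$ are nonnegative and sum to one. Hence the minimum of $H$ on the cube is $f_*$.

The threshold function $g:\mathbb R\to(0,1)$ is smooth and onto, with $g'>0$ and $g(0)=1/2$. For $\beta>0$, Vidyasagar's net [3] is
$$\frac{du_i}{dt}=-u_i-\partial_iH(s),\qquad s_i=g(\beta u_i),\qquad i=1,\dots,N,\tag{2}$$
and its energy is
$$\Lambda_\beta(s)=H(s)+\frac1\beta\sum_{i=1}^N\int_{1/2}^{s_i}g^{-1}(v)\,dv.\tag{3}$$
Each integral is nonnegative, and we allow the value $+\infty$ at $s_i=0$ or $1$. In [1] the integrals start at $0$; when they converge, this changes $\Lambda_\beta$ only by a constant.

In the open cube,
$$\partial_i\Lambda_\beta(s)=\partial_iH(s)+\beta^{-1}g^{-1}(s_i).\tag{4}$$
The stationary points of $\Lambda_\beta$ are therefore the fixed points in the cube of
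$$F_\beta(z)=\bigl(g(-\beta\,\partial_iH(z))\bigr)_{i=1}^N.\tag{5}$$

**Hypothesis I -** There are a bounded open set $A\subset\mathbb C^N$ containing $[0,1]^N$ and a continuation of $g$ to complex arguments such that:

(a) the map (5) is continuous in $(\beta,z)\in[0,\infty)\times\overline A$ and holomorphic in $z\in A$;

(b) $F_\beta(z)\ne z$ for all $\beta\ge0$ and $z\in\partial A$.

These are the assumptions of [1]. Part (b) is the condition of its Lemma IX, and part (a) is the regularity required in its Lemmas VII and X. No convexity, connectedness or boundary smoothness of $A$ is assumed.

Below, $|\cdot|$ is the Euclidean norm, $D$ is the diameter of $A$, and $\Phi'$ is the complex Jacobian matrix of a holomorphic map $\Phi$.

## 3. EQUILIBRIUM PROPERTIES

We need one computation. Let $h$ be a nonvanishing holomorphic function of $t\in\mathbb C$, defined near $0$, with values in $\mathbb C^N$. Applying the Laplacian $\nabla_t^2=4\partial_t\partial_{\bar t}$ to $\frac12\log\sum_k h_k\overline{h_k}$ gives
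$$\nabla_t^2\log|h|=2\,\frac{|h|^2|h'|^2-|\langle h',h\rangle|^2}{|h|^4}.\tag{6}$$
By the Cauchy-Schwarz inequality this is nonnegative, and it vanishes wherever $h'$ is a complex multiple of $h$.

**Lemma I -** Let $\Phi:\overline A\to\mathbb C^N$ be continuous, holomorphic in $A$, and satisfy $|\Phi|\ge\delta>0$ on $\partial A$. If $\Phi$ has exactly one zero $a$, and $\Phi'(a)$ is invertible, then
$$|z-a|\le\frac D\delta\,|\Phi(z)|\qquad\text{for all }z\in\overline A.\tag{7}$$

*Proof -* Translate so that $a=0$. For $\varepsilon>0$ put
$$q(z)=\frac{|z|^{1+\varepsilon}\,e^{\varepsilon|z|^2}}{|\Phi(z)|},\qquad q(0)=0.$$
Since $\Phi'(0)$ is invertible, $|z|/|\Phi(z)|$ is bounded near $0$. Thus $q$ is continuous on $\overline A$ and attains its maximum at some $p\ne0$.

Suppose that $p\in A$. The condition that $\Phi'(p)v$ be a complex multiple of $\Phi(p)$ consists of $N-1$ homogeneous linear equations in $N$ unknowns, so it has a solution $v\ne0$. Apply (6) at $t=0$. The Laplacian of $\log|\Phi(p+tv)|$ is zero there, and that of $\log|p+tv|$ is nonnegative. Consequently
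$$\nabla_t^2\log q(p+tv)\big|_{t=0}\ \ge\ \varepsilon\,\nabla_t^2|p+tv|^2=4\varepsilon|v|^2>0,$$
which is impossible at a maximum.

Hence $p\in\partial A$, and $q\le D^{1+\varepsilon}e^{\varepsilon D^2}/\delta$ throughout $\overline A$. Let $\varepsilon\to0$. •

**Lemma II -** Under Hypothesis I, $F_\beta$ has exactly one fixed point in $\overline A$ for every $\beta\ge0$.

*Proof -* Write $\Phi_\beta(z)=z-F_\beta(z)$ and fix $B>0$. Let $\delta>0$ be the minimum of $|\Phi_\beta(z)|$ on the compact set $[0,B]\times\partial A$, and put $K=D/\delta$. Let $S$ be the set of $\beta\in[0,B]$ for which some $a\in\overline A$ satisfies
$$\Phi_\beta(a)=0,\qquad |z-a|\le K|\Phi_\beta(z)|\quad\text{for all }z\in\overline A.\tag{8}$$
Such an $a$ is the only zero of $\Phi_\beta$, so it suffices to show that $S=[0,B]$.

*The set $S$ contains $0$.* Lemma I applies to $\Phi_0(z)=z-(\frac12,\dots,\frac12)$.

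*It is closed.* If $\beta_n\in S$ and $\beta_n\to\beta$, take a convergent subsequence of the corresponding points $a_n$ and pass to the limit in (8).

*It is open in $[0,B]$.* Suppose that (8) holds. Then $a\in A$, by (b). Setting $z=a+tv$ and letting $t\to0$ gives $|v|\le K|\Phi_\beta'(a)v|$, so $\Phi_\beta'(a)$ is invertible. By Cauchy's formula, $\Phi'_\gamma(z)$ is jointly continuous in $\gamma$ and $z\in A$. The implicit function theorem now gives an open ball $U$ about $a$ in which, for $\gamma$ near $\beta$, the map $\Phi_\gamma$ has exactly one zero, with invertible Jacobian. On the compact set $\overline A\setminus U$ the map $\Phi_\beta$ has no zero, so neither has $\Phi_\gamma$ for $\gamma$ near $\beta$. Lemma I shows that these $\gamma$ belong to $S$.

Since $[0,B]$ is connected, $S=[0,B]$. •

The main theorem follows.

**Theorem I** (Theorem II of [1], including uniqueness) **-** Assume Hypothesis I.

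(i) For every $\beta>0$, the energy $\Lambda_\beta$ has exactly one stationary point $s_\beta$. It is the unique minimizer of $\Lambda_\beta$ on $[0,1]^N$.

(ii) As $\beta\to\infty$, $H(s_\beta)\to f_*$. If $f$ has a unique global minimizer $x_*$, then $s_\beta\to x_*$.

(iii) Even if $f$ has several global minimizers, for all large $\beta$ every vertex nearest to $s_\beta$ is one of them.

*Proof -* The function $\Lambda_\beta:[0,1]^N\to(-\infty,+\infty]$ is continuous, and finite in the interior, so it attains a finite minimum. The derivative (4) tends to $-\infty$ as $s_i\to0$ and to $+\infty$ as $s_i\to1$. Every minimizer is therefore interior, and hence stationary. By Lemma II there is at most one stationary point. This proves (i).

For each fixed $s\in(0,1)^N$,
$$f_*\le H(s_\beta)\le\Lambda_\beta(s_\beta)\le\Lambda_\beta(s)\longrightarrow H(s)\qquad(\beta\to\infty).$$
Since $H(s)$ can be taken arbitrarily close to $f_*$, we obtain
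$$H(s_\beta)-f_*=\sum_x p_{s_\beta}(x)\,\bigl(f(x)-f_*\bigr)\longrightarrow0.$$
Thus $p_{s_\beta}(x)\to0$ for every vertex $x$ that does not minimize $f$. Now (ii) follows from $s_\beta=\sum_xp_{s_\beta}(x)\,x$, and (iii) follows because a nearest vertex has weight at least $2^{-N}$. •

The statement in [1] speaks of "the" global minimum of $f$, which is the case covered by (ii). When there are ties, $s_\beta$ itself need not approach a vertex (Appendix A), and (iii) gives the appropriate conclusion.

## 4. CONTINUOUS AND DISCRETE IMPLEMENTATIONS

We now check that the net reaches $s_\beta$. The two lemmas of this section do not use Hypothesis I.

Fix $\beta>0$ and an initial condition. Let $R$ bound all the $|u_i(0)|$, and all the $|\partial_iH|$ on the cube. Put
$$Q=[g(-\beta R),g(\beta R)]^N\subset(0,1)^N,\qquad c=\min_{|y|\le R}\beta g'(\beta y)>0.$$
On $Q$ the energy is bounded and its gradient is uniformly continuous. By (4), $\partial_i\Lambda_\beta=u_i+\partial_iH$.

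**Lemma III -** Along the solution of (2), the state stays in $Q$ and $\nabla\Lambda_\beta(s(t))\to0$.

*Proof -* By (2), $|u_i|$ decreases whenever it exceeds $R$. Hence the solution exists for all $t\ge0$, and $s(t)$ stays in $Q$ with bounded velocity. Moreover,
$$\frac{d\Lambda_\beta}{dt}=-\sum_i\beta g'(\beta u_i)(\partial_i\Lambda_\beta)^2\le-c\,|\nabla\Lambda_\beta|^2.$$
So $|\nabla\Lambda_\beta(s(t))|^2$ is integrable on $[0,\infty)$. Being uniformly continuous, it tends to zero. •

At each step, the asynchronous net of [1] selects one index $i$ and performs the update
$$u_i\leftarrow(1-\Delta)u_i-\Delta\,\partial_iH(s),\qquad s_i\leftarrow g(\beta u_i).\tag{9}$$
The order of selection is not specified in [1]. Some condition is needed, since an index that is never selected never moves. We assume *bounded gaps*: for some $L$, every index is selected in any $L$ consecutive steps. Cyclic sweeps are an example.

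**Lemma IV -** For $0<\Delta\le1$ and bounded gaps, the states $s^{(n)}$ produced by (9) stay in $Q$, and $\nabla\Lambda_\beta(s^{(n)})\to0$.

*Proof -* The update is a convex combination, so it preserves $|u_i|\le R$. By multilinearity, $m=\partial_iH(s)$ does not change when $s_i$ does. The step therefore takes $r=\partial_i\Lambda_\beta=u_i+m$ to $(1-\Delta)r$, and lowers the energy by
$$\int_{(1-\Delta)r}^{r}\beta g'\bigl(\beta(y-m)\bigr)\,y\,dy\ \ge\ \tfrac12c\,\Delta\,r^2.$$
These decrements have a finite sum. Hence the selected partial derivatives tend to zero, and so do the step lengths. Each index is selected within $L$ steps of any time $n$, so uniform continuity gives $\partial_i\Lambda_\beta(s^{(n)})\to0$ for every $i$. •

**Theorem II -** Assume Hypothesis I and let $\beta>0$. From every initial condition, the state of the net (2) converges to $s_\beta$. The same holds for (9) with $0<\Delta\le1$ and bounded gaps.

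*Proof -* By Lemmas III and IV, the state stays in a compact set and all its limit points are stationary. By Theorem I they all equal $s_\beta$. •

## 5. CONCLUSIONS - HINTS FOR FURTHER WORK

Under the hypothesis of [1], the equilibrium is unique, and it identifies a global minimizer of $f$ at large gain. Lemmas I and II replace the construction of the index, its homotopy invariance and the Cronin-Schwartz theorem. They also give an error bound: by (8), for $0<\beta\le B$, the distance from any state $s$ to $s_\beta$ is at most $K$ times the residual $|s-F_\beta(s)|$.

The proof does not make Hypothesis I easier to verify. Which array misfits admit a suitable threshold function is a question raised in [1] and not settled here.

## APPENDIX A - RELEVANT TO HYPOTHESIS I

None of the following examples is used in the proofs. In all of them $g(w)=(1+\tanh w)/2=1/(1+e^{-2w})$.

*The hypothesis can hold.* Let $A=\{z:\max_i|z_i|<2\}$, and suppose that $|\operatorname{Im}\partial_iH|\le|\operatorname{Re}\partial_iH|$ on $\overline A$ for every $i$. This covers all small multilinear perturbations of a linear function with nonzero coefficients. Let $|\operatorname{Im}w|\le|\operatorname{Re}w|$. Then $|1+e^{-2w}|$ is at least $1$ if $|\operatorname{Im}w|\le\pi/4$, and at least $1-e^{-\pi/2}>1/2$ otherwise. Thus $F_\beta$ has no poles on $\overline A$ and maps it into $A$, which gives Hypothesis I.

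*Ties require rounding.* If $f$ is constant, Hypothesis I holds and $s_\beta$ is the center of the cube for every $\beta$.

*The hypothesis cannot be dropped.* Theorem I of [1] is stated without Hypothesis I. It asserts that almost every trajectory tends to a minimum of the energy, and that these minima approach the vertices as $\beta\to\infty$. For a general multilinear $H$, both assertions can fail, even for local minima.

For the second assertion, take $H=\prod_{i=1}^3(s_i-\frac12)$. At the center of the cube, $\Lambda_\beta$ has zero gradient and Hessian $(2/\beta)I$. The center is thus a strict local minimum for every $\beta$, although $H=0>f_*=-1/8$ there.

For the first, take $N=2$ and $\beta=1$. Define $w_0$ by $\tanh w_0=1/\sqrt2$, put $b=\sqrt2-w_0$, and let
$$H=-4s_1s_2+(2+b)(s_1+s_2).$$
Then (2) becomes
$$\dot u_1=-(u_1-w_0)+2(\tanh u_2-\tanh w_0),$$
together with the symmetric equation, so the open quadrant $u_1,u_2>w_0$ is forward invariant. The function $\varphi(y)=-y+2\tanh y-b$ vanishes at $w_0$ and is negative at every other $y>0$. Since $\dot u_1+\dot u_2=\varphi(u_1)+\varphi(u_2)$, the only equilibrium in the closed quadrant is $(w_0,w_0)$. By Lemma III it attracts the whole quadrant. It is not a local minimum, because $\partial_i\Lambda_1=-\varphi(y)>0$ at the nearby diagonal points $u_1=u_2=y\ne w_0$.

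Without Hypothesis I, what remains true is convergence to the set of stationary points, which is the form announced in the introduction of [1]. Lemmas III and IV prove it for every initial condition.
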